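# Stable Positive Definite Rational Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cortes, Haffner, and Mohri proved that positive definite symmetric (PDS) rational kernels are closed under sum, product, and Kleene-closure, and that $T\circ T^{-1}$ is PDS whenever it is defined. They conjectured that every PDS rational kernel has this last form. We prove a converse of both results for almost all weights. Fix an alphabet and a number of states, and consider the real transducers equal to their own inverse. If such a transducer remains PDS under small changes of its weights, then its kernel is obtained from rank-one kernels by finitely many sums, products, and Kleene-closures. In particular, it is exactly of the form $T\circ T^{-1}$. The remaining PDS transducers form a nowhere dense set of Lebesgue measure zero. Cycles, insertions, deletions, and unbounded delay are all allowed. The same results hold for complex Hermitian transducers, which represent all symmetric rational kernels. We also characterize the interior of the set of PDS transducers and show that positive definiteness can be decided off its boundary.

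## 1 Motivation

A weighted transducer can serve as a kernel in standard learning algorithms when the function it computes is PDS. Cortes, Haffner, and Mohri gave two ways to guarantee this property: combine PDS kernels by rational operations [6, Theorem 2], or compose a transducer with its inverse [6, Proposition 1]. They conjectured that the second construction yields all PDS rational kernels. In support, they treated acyclic transducers and showed that the kernels $T\circ T^{-1}$ are closed under rational operations [6, Propositions 2 and 3]; see also [7].

Related problems suggest that some non-degeneracy condition is needed. There are positive matrix product operators with no translation-invariant local purification [8], and finite-memory processes with no finite-dimensional quantum model [9]. Suitable strict positivity assumptions, on the other hand, do give positive representations of linear recurrence sequences [13] and of Hermitian forms [5].

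This paper proves that the two constructions of [6] are complete in the interior of the set of PDS transducers, and that this interior has full measure in that set (Theorem 2). The main step strengthens the closure theorem of [6]. Suppose that a PDS kernel $K$ dominates the kernels between the states of its transducer, and let $D=(\epsilon,\epsilon)+\sum_{a\in\Sigma}(a,a)$. The closure theorem shows that $(tKD)^*K$ is PDS for small $t>0$. We show that it *factors*, although no factorization of $K$ is assumed (Theorem 1). To our knowledge these results are new. They assert nothing about factorization on the boundary of the PDS set.

The chief obstacle is unbounded delay. A letter-to-letter transducer is an automaton over $\Sigma\times\Sigma$, so it can be studied through invariant cones in a finite-dimensional space of quotients, as in realization theory [4, 9]. When cycles contain insertions or deletions, the quotients of the kernel may span an infinite-dimensional space. We therefore work in reproducing kernel Hilbert spaces and extract a finite system of equations from them.

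Three ideas are borrowed. Adding restart transitions parallels regeneration for Markov chains [11]. Our finite-rank approximations use quasicentral approximate units [3]. Proposition 2 is modeled on the Oka–Weil theorem, which has a noncommutative version [1], although we do not use that theorem.

## 2 Preliminaries

We first fix the notation and recall the facts about Hilbert spaces that the proofs require.

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $\Sigma$ be a finite non-empty alphabet, and put $\Sigma_\epsilon=\Sigma\cup\{\epsilon\}$. A *series* is a function $\Sigma^*\to\mathbb F$ and a *kernel* is a function $\Sigma^*\times\Sigma^*\to\mathbb F$. Strings and pairs of strings are identified with their indicator functions. Juxtaposition denotes the Cauchy product, which is the $\otimes$-product of [6]:
$$(XX')(x,y)=\sum_{x=x_1x_2,\;y=y_1y_2}X(x_1,y_1)X'(x_2,y_2).$$
Its unit is written $1$, and we reserve $\otimes$ for tensor products. The *constant term* of $X$ is $X(\epsilon,\epsilon)$. A square matrix of kernels is invertible iff its matrix of constant terms is. If $|X(\epsilon,\epsilon)|<1$, then $X^*=\sum_{n\ge0}X^n$ converges pointwise to $(1-X)^{-1}$.

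Let $\mathcal R$ be the algebra of rational series, those computed by weighted automata. The *quotients* $z\mapsto g(xzy)$ of $g\in\mathcal R$ are rational and span a finite-dimensional space [4]. For $a\in\Sigma$, put $(A_ag)(z)=g(za)$. Every series satisfies
$$g=g(\epsilon)+\sum_{a\in\Sigma}(A_ag)\,a.\tag{1}$$

**Definition 1.** A *transducer* with $r$ states is a triple $S=(u,M,v)$, where $u,v\in\mathbb F^r$ and $M=\sum_{a,b\in\Sigma_\epsilon}M^{a,b}(a,b)$, with $M^{a,b}\in\mathbb F^{r\times r}$ and $I-M^{\epsilon,\epsilon}$ invertible. We write
$$L=I-M,\qquad G=L^{-1},\qquad [\![S]\!]=u^\top Gv.$$

This is the usual sum over paths when the sums over $\epsilon$-cycles converge absolutely. Transducers with a different output alphabet are defined likewise. The kernels in the conjecture of [6] come from a continuous semiring morphism into $\mathbb R$, and applying it to the weights gives a real transducer.

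Write $L_0=\sum_{b\in\Sigma_\epsilon}L^{\epsilon,b}b$ and $M_a=\sum_{b\in\Sigma_\epsilon}M^{a,b}b$. Then
$$G(a_1\cdots a_k,\cdot)=L_0^{-1}M_{a_1}L_0^{-1}\cdots M_{a_k}L_0^{-1}.$$
This formula and its analogue for the second argument show that the *sections* $G_{pq}(x,\cdot)$ and $G_{pq}(\cdot,y)$ are rational. They also give
$$\begin{aligned}
G(xx',y)&=\sum_{b\in\Sigma_\epsilon}\ \sum_{y=zbz'}G(x,z)\,L^{\epsilon,b}\,G(x',z'),\\
G(x,yy')&=\sum_{a\in\Sigma_\epsilon}\ \sum_{x=zaz'}G(z,y)\,L^{a,\epsilon}\,G(z',y').
\end{aligned}\tag{2}$$

A kernel is *Hermitian* if $X(y,x)=\overline{X(x,y)}$. Hermitian kernels form a real algebra. For finitely supported $\phi,\phi'$, put $X[\phi,\phi']=\sum_{x,y}\phi(x)\overline{\phi'(y)}X(x,y)$. Over either field, we call a Hermitian $X$ *PDS*, and write $X\ge0$, if $X[\phi,\phi]\ge0$ for all $\phi$.

For a series $g$, put $[g](x,y)=g(x)\overline{g(y)}$. PDS kernels are the pointwise convergent sums of such kernels, and $[f][g]=[fg]$. Hence products of PDS kernels are PDS. The identity
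$$XX'\pm ZZ'=\tfrac12(X\pm Z)(X'+Z')+\tfrac12(X\mp Z)(X'-Z')\tag{3}$$
then shows that $\pm Z\le X$ and $\pm Z'\le X'$ imply $\pm ZZ'\le XX'$.

For $X\ge0$, let $H(X)$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|_X$. The sections $X(\cdot,y)$ span a dense subspace. Adjoints are denoted by $\dagger$. If $V\subseteq H(X)$ is finite-dimensional with orthonormal basis $(g_i)$, we write $X|_V=\sum_i[g_i]$ for its reproducing kernel. We use the following standard facts [2].

- **(H1)** $X'\le X$ iff $H(X')$ is contractively contained in $H(X)$. A linear map $\Lambda$ on a space with a finite orthonormal basis $(e_i)$ is a contraction into $H(X)$ iff $\sum_i[\Lambda e_i]\le X$. In particular, if $0\le X'\le X$ and $H(X')\subseteq V$, then $X'\le X|_V\le X$.
- **(H2)** $H(X\otimes X')=H(X)\otimes H(X')$. Multiplication of series maps this space onto $H(XX')$, which carries the quotient norm.
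- **(H3)** Write $Z\prec(X,X')$ if $|Z[\phi,\phi']|^2\le X[\phi,\phi]\,X'[\phi',\phi']$ for all $\phi,\phi'$. This holds iff $Z(\cdot,y)=\widehat Z\,X'(\cdot,y)$ for a contraction $\widehat Z:H(X')\to H(X)$. We then call $Z$ the kernel of $\widehat Z$, and similarly for any bounded operator. The relation $\prec$ is preserved by tensor products. For Hermitian $Z$, we have $Z\prec(X,X)$ iff $\pm Z\le X$.

**Lemma 1 ([3]).** *Let $(\pi_j)$ be finite-rank orthogonal projections increasing strongly to the identity. Given finitely many bounded operators $B_i$ and $\eta>0$, some finite convex combination $e$ of the $\pi_j$ satisfies $\|eB_i-B_ie\|\le\eta$ for all $i$.*

*Proof.* The commutators $\pi_jB_i-B_i\pi_j$ are compact and uniformly bounded, and they tend to zero in the weak operator topology. They therefore tend to zero weakly in the Banach space of compact operators, whose dual is the trace class. Apply Mazur's theorem to the tuple of commutators. $\square$

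## 3 Stable Transducers - Definition

This section defines the kernels we wish to construct and the transducers to which our results apply.

Let $\mathcal P$ be the set of finite sums of kernels $[f]$ with $f\in\mathcal R$, and let $\mathcal A$ be the real algebra $\mathcal P-\mathcal P$. A PDS element of $\mathcal A$ has finite rank and rational sections, so it belongs to $\mathcal P$.

**Definition 2.** The class $\mathcal E$ of *elementary* kernels is the smallest class that contains $\mathcal P$ and is closed under sum, product, and $X\mapsto X^*$ for $X(\epsilon,\epsilon)<1$. We write $X\sqsubseteq X'$ if $X'-X\in\mathcal E$. A kernel $X$ *factors* if some transducer $T$ over $\mathbb F$ satisfies
$$X(x,y)=\sum_z[\![T]\!](x,z)\,\overline{[\![T]\!](y,z)},$$
with absolute convergence. Over $\mathbb R$ this reads $X=[\![T\circ T^{-1}]\!]$.

The weights of $T$ may be negative, as they may be in the matrix factorization used for the acyclic case in [6, 7]. The orders $\le$ and $\sqsubseteq$ agree on $\mathcal A$. The product rule derived from (3) also holds for $\sqsubseteq$.

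The next statement is essentially [6, Proposition 3]. We include the short proof.

**Proposition 1.** *Every elementary kernel factors. A real-valued kernel that factors over $\mathbb C$ factors over $\mathbb R$.*

*Proof.* For $[f]$, use an automaton for $f$ with empty output. Suppose that $T_1,T_2$ factor $X_1,X_2$, and let $s,s'$ be transductions that read nothing and write two different new symbols. Then $T_1s+T_2s'$, $T_1sT_2$, and $(T_1s)^*$ factor $X_1+X_2$, $X_1X_2$, and $X_1^*$, because each output splits uniquely at the new symbols. The sums over outputs have non-negative terms and finite value on the diagonal. They converge absolutely elsewhere by the Cauchy–Schwarz inequality.

For the second claim, use $(\operatorname{Re}T)s+(\operatorname{Im}T)s'$. The real and imaginary parts of a transduction are computed by replacing each weight with its real $2\times2$ matrix. $\square$

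**Lemma 2.** *Suppose that finitely many kernels satisfy $y_i=b_i+\sum_jN_{ij}y_j$, with $b_i,N_{ij}\in\mathcal E$ and $\sum_jN_{ij}(\epsilon,\epsilon)<1$ for all $i$. Then every $y_i$ is elementary.*

*Proof.* Substitute $y_1=N_{11}^*(b_1+\sum_{j>1}N_{1j}y_j)$ in the other equations. The coefficients remain elementary and the row sums of their constant terms do not increase. Conclude by induction. $\square$

**Definition 3.** A transducer is *Hermitian* if $u,v$ are real and $M^{b,a}=\overline{M^{a,b}}$ entrywise. The Hermitian transducers with $r$ states form a dense open subset $\mathcal W_r$ of a real Euclidean space. Let $\mathcal C_r\subseteq\mathcal W_r$ consist of those with a PDS kernel. A transducer is *stable* if it is an interior point of $\mathcal C_r$.

Over $\mathbb R$, being Hermitian means $S=S^{-1}$. Over either field, all the kernels $G_{pq}$ of a Hermitian transducer are Hermitian. The set $\mathcal C_r$ is closed in $\mathcal W_r$.

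**Definition 4.** A transducer, Hermitian or not, is *dominant* if its kernel $K$ is PDS and, for some $c>0$, $G_{pq}\prec(cK,cK)$ for all states $p,q$.

Since $G(\epsilon,\epsilon)$ is invertible, a dominant transducer has $K(\epsilon,\epsilon)>0$.

**Lemma 3.** *If a real transducer $S$ with $r$ states has a symmetric kernel, then a complex Hermitian transducer with $2r$ states has the same kernel. The latter is dominant if $S$ is.*

*Proof.* Every kernel is uniquely $X'+iX''$ with $X',X''$ Hermitian. The map
$$X'+iX''\mapsto\begin{pmatrix}X'&-X''\\X''&X'\end{pmatrix}$$
is a morphism of real algebras. Apply it to the entries of $M$, and use the vectors $(u,0)$ and $(v,0)$. The new kernel is the Hermitian part of $[\![S]\!]$, which is $[\![S]\!]$. The new kernels between states are $G'_{pq}$ and $\pm G''_{pq}$. They are linear combinations of $G_{pq}(x,y)$ and $\overline{G_{pq}(y,x)}$, so dominance is preserved. $\square$

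Finally, let $D=\sum_{a\in\Sigma_\epsilon}[a]$. For a transducer $S$ with kernel $K$, define
$$S_t=(u,\;M+t\,vDu^\top,\;v).$$
This adds *restart* transitions, labeled $a:a$ for $a\in\Sigma_\epsilon$, from final states to initial states. Clearly $(S_t)_{t'}=S_{t+t'}$. If $|tK(\epsilon,\epsilon)|<1$, the resolvent identity shows that the matrix $G_t$ and the kernel $K_t$ of $S_t$ satisfy
$$K_t=K+tKDK_t=(tKD)^*K,\qquad G_t=G+Gv\,(tD+t^2DK_tD)\,u^\top G.\tag{4}$$

## 4 Theoretical Results on Kleene-Closure

The object of this section is the following theorem.

**Theorem 1.** *Let $S$ be a dominant transducer with kernel $K$, and let $t>0$ satisfy $tK(\epsilon,\epsilon)<1$.*

1. *If $S$ is Hermitian, then $(tKD)^*K$ is elementary.*
2. *If $S$ is real, then $(tKD)^*K=[\![T\circ T^{-1}]\!]$ for a real transducer $T$.*

The second statement follows from the first by Lemma 3 and Proposition 1, so assume that $S$ is Hermitian. For $0\le t<t'$ with $t'K(\epsilon,\epsilon)<1$, we have
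$$K_{t'}=\big((t'-t)K_tD\big)^*K_t,\tag{5}$$
and the starred kernel has constant term less than $1$. It thus suffices to treat small $t$. Rescaling $u$, we may then assume that $K(\epsilon,\epsilon)\le1/32$ and that the goal is $K_8\in\mathcal E$. In particular,
$$K_t(\epsilon,\epsilon)\le1/24\qquad(0\le t\le8).$$

If $\pm G_{pq}\le cK$, then (3) and (4) give
$$\pm(G_t)_{pq}\le cK+c^2\|u\|_1\|v\|_1(K_t-K).$$
After enlarging $c\ge1$, we therefore have
$$\pm(G_t)_{pq}\le cK_t\qquad(0\le t\le8).\tag{6}$$
Let $L_t=G_t^{-1}$. Fix $\ell\ge1$ that bounds, for $0\le t\le8$, the sum of the moduli of all entries of all the matrices $L_t^{a,b}$.

For $X\ge0$, put
$$Q_m(X)=\sum_{k=0}^m(XD/2)^kX.$$
By (5), $Q_m(K_t)$ increases with $m$ and $t$, and is at most $K_8$ when $t\le4$. Also by (5),
$$H(Q_m(K_t))\subseteq H(K_{t'})\ \text{ boundedly whenever }0\le t<t'\le8.\tag{7}$$
In the rest of this section, "$t<4$" means $0\le t<4$.

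We will construct one finite-rank kernel that controls, in the order $\sqsubseteq$, all the finite-rank parts of all the $K_t$ with $t<4$. A finite-rank approximate inverse of $L_t$ will then lead to a finite linear system over $\mathcal E$.

### 4.1 Cutting Strings into Pieces

For a series $g$, put $(\Delta_ng)(x_1,\dots,x_n)=g(x_1\cdots x_n)$. The next lemma bounds this map with no assumption on the delay of $S$.

**Lemma 4.** *There is $C\ge1$ such that, for all $t<4$ and $n\ge1$, the following inequality holds between kernels on $(\Sigma^*)^n$:*
$$K_t(x_1\cdots x_n,\;y_1\cdots y_n)\ \le\ C^{2n}\,Q_{n-1}(K_t)^{\otimes n}.\tag{8}$$
*Hence $\Delta_n:H(K_t)\to H(Q_{n-1}(K_t))^{\otimes n}$ has norm at most $C^n$.*

*Proof.* We omit the index $t$. A *grouping* of $m$ factors is a division of $1,\dots,m$ into non-empty consecutive blocks, together with a *connector* in $\Sigma_\epsilon$ between any two neighbors in the same block. It defines a finite-to-one map $\alpha$ on $m$-tuples of strings, which concatenates the strings and connectors of each block. A *term* is a function
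$$Z(\mathbf x,\mathbf y)=\sum_{\alpha(\mathbf w)=\mathbf x,\ \alpha'(\mathbf w')=\mathbf y}\ \prod_{j=1}^mG_{p_jq_j}(w_j,w'_j),$$
where $\alpha$ is an input grouping and $\alpha'$ an output grouping. The *mass* of a linear combination of terms is the sum of the moduli of its coefficients.

By the first identity in (2), $K(x_1\cdots x_n,y)$ is a combination of mass at most $\|u\|_1\|v\|_1\ell^{n-1}$. Its terms have $n$ factors, $n$ input blocks, and one output block. We now cut the output $n-1$ times, always in its last block.

Suppose that this block has $k$ factors, and replace its argument by a concatenation $yy'$. In a factorization $yy'=z_1b_1z_2\cdots b_{k-1}z_k$, the cut lies in at least one $z_j$, endpoints included. These indices $j$ form an interval. Both $j$ and $j+1$ belong to it exactly when $b_j=\epsilon$ and the cut is at their junction. So each factorization is counted once if we proceed as follows.

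- For each $j$, add the factorizations with the cut in $z_j$. The second identity in (2) replaces factor $j$ by two factors, in the same input block and in different output blocks. This multiplies the mass by at most $\ell$ and leaves $k-j+1$ factors in the last output block.
- For each $j$ with $b_j=\epsilon$, subtract the factorizations with the cut at that junction. This gives a single term, with $k-j$ factors in the last output block.

The size of the last block never increases, and for each new size the mass is multiplied by at most $\ell+1$. There are at most $4^n$ non-increasing sequences of length $n-1$ in $\{1,\dots,n\}$. Thus the left side of (8) is a combination of mass at most
$$\|u\|_1\|v\|_1\big(4\ell(\ell+1)\big)^n.$$
Its terms have $n$ input blocks, $n$ output blocks, and $m\le2n-1$ factors.

By (6) and (H3), each term satisfies $Z\prec(c^mK_\alpha,c^mK_{\alpha'})$. Here $K_\alpha$ is the tensor product, over the blocks of $\alpha$, of the kernels $K[b_1]K\cdots[b_{k-1}]K$. Each block has $k\le n$ factors, and its kernel is at most $(KD)^{k-1}K\le2^{k-1}Q_{n-1}(K)$. Hence $K_\alpha$ and $K_{\alpha'}$ are both at most $2^nQ_{n-1}(K)^{\otimes n}$.

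Summing over the terms proves (8). The last claim follows from $[g]\le\|g\|_K^2K$ and (H1). $\square$

We record two consequences. The case $n=3$, together with (7), shows that
$$\text{all quotients of }g\in H(K_t)\text{ lie in }H(K_{t'})\qquad(t<t'<4).\tag{9}$$
Write $X^{(a)}(x,y)=X(xa,ya)$ for $a\in\Sigma$. The case $n=2$ gives a constant $c_1$, independent of $t<4$, such that
$$K_t^{(a)}\le c_1Q_1(K_t).\tag{10}$$

### 4.2 A Limiting Norm

Define
$$\mathcal V=\mathcal R\cap\bigcup_{t<4}H(K_t),\qquad \|g\|=\inf_{t<4,\ m\ge0}\|g\|_{Q_m(K_t)}.$$
This is a decreasing limit of Hilbert norms, bounded below by $\|g\|_{K_8}$. It is therefore an inner-product norm, and $g\mapsto g(\epsilon)$ is bounded for it. The space $\mathcal V$ is separable.

It matters that the range $t<4$ has no largest element. By (7), an error arising at one value of $t$ can always be absorbed at a larger value.

**Lemma 5.** *For every $\delta>0$ there is a linear map $Y:\mathcal V\to\mathcal V$ of finite rank such that*
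$$\|Y\|\le2,\qquad (Yg)(\epsilon)=g(\epsilon),\qquad \|YA_a-A_aY\|\le\delta\quad(a\in\Sigma).$$

*Proof.* We first show that $A_a$ is bounded on $\mathcal V$. The rule $A_a(fg)=f\,A_ag+g(\epsilon)A_af$ gives, for PDS kernels,
$$(XX')^{(a)}\le2X\,X'^{(a)}+2X'(\epsilon,\epsilon)\,X^{(a)}.$$
Write $Q_m=Q_m(K_t)$ and $\kappa=K_t(\epsilon,\epsilon)$. Apply this inequality twice to $Q_m=K_t+\frac12Q_{m-1}DK_t$. Using $D^{(a)}=1$ and (10), we obtain
$$\begin{aligned}
Q_m^{(a)}&\le c_1(1+Q_{m-1}D)Q_1+2\kappa Q_{m-1}+2\kappa Q_{m-1}^{(a)}\\
&\le(4c_1+1)Q_{m+1}+\tfrac12Q_{m-1}^{(a)}.
\end{aligned}$$
By induction, $Q_m^{(a)}\le(8c_1+2)Q_{m+1}$. So $A_a:H(Q_m)\to H(Q_{m+1})$ is bounded uniformly in $m$ and $t$. By (7), $A_a$ maps $\mathcal V$ boundedly into itself.

In the completion of $\mathcal V$, choose finite-rank projections $\pi_j$ with ranges in $\mathcal V$, increasing to the identity. For any $j_0$, Lemma 1 gives a convex combination $e$ of the $\pi_j$ with $j\ge j_0$ such that $\|eA_a-A_ae\|\le\delta/2$ for all $a$.

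The norm of the functional $\varphi(g)=g(\epsilon)-(eg)(\epsilon)$ tends to zero as $j_0\to\infty$. Let $h=K(\cdot,\epsilon)/K(\epsilon,\epsilon)\in\mathcal V$. For large $j_0$, the map $Yg=eg+\varphi(g)h$ has all three properties. $\square$

**Lemma 6.** *For every finite-dimensional subspace $U\subseteq\mathcal V$, there are $t_1<4$, $m\ge0$, and $F\in\mathcal P$ with $F\le K_{t_1}$, such that $\|g\|_{Q_m(F)}\le3\|g\|$ for all $g\in U$.*

*Proof.* Since $U$ is finite-dimensional, there are $t_0<4$ and $m$ such that $\|g\|_{Q_m(K_{t_0})}\le2\|g\|$ on $U$.

Let $F_j\in\mathcal P$ be the reproducing kernel of the subspace of $H(K_{t_0})$ spanned by the sections $K_{t_0}(\cdot,y)$ with $|y|\le j$. Then $Q_m(F_j)$ increases and converges pointwise to $Q_m(K_{t_0})$. Let $\iota_j$ be the inclusion of $H(Q_m(F_j))$ in $H(Q_m(K_{t_0}))$. The positive contractions $\iota_j\iota_j^\dagger$ have kernels $Q_m(F_j)$, so they increase strongly to the identity.

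For $g\in U$, put $g_j=\iota_j^\dagger g$. This series is rational and satisfies $\|g_j\|_{Q_m(F_j)}\le2\|g\|$. Fix $t_1\in(t_0,4)$. By (7), for large $j$,
$$\|g-g_j\|_{K_{t_1}}\le\|g\|\qquad(g\in U).$$
Let $V$ be spanned by $H(F_j)$ and the series $g-g_j$ for $g\in U$, and put $F=K_{t_1}|_V$. Then $F\in\mathcal P$, and $F\ge F_j$ by (H1). Therefore
$$\|g\|_{Q_m(F)}\le\|g_j\|_{Q_m(F_j)}+\|g-g_j\|_F\le3\|g\|.\qquad\square$$

### 4.3 A Uniform Elementary Bound

The point of the next proposition is that $F$ and $c_0$ do not depend on $P$.

**Proposition 2.** *There are $t_1<4$, $c_0>0$, and $F\in\mathcal P$ with $F\le K_{t_1}$ that have the following property. Put $\xi=FD$. If $P\in\mathcal P$ and $P\le K_t$ for some $t<4$, then*
$$P\sqsubseteq c_0\,\xi^*F.$$

*Proof.* Take $Y$ from Lemma 5 with $\delta^2=1/(72C^2|\Sigma|)$. Apply Lemma 6 to the span of the ranges of $Y$ and of the $A_aY$. This fixes $t_1$, $m$, and $F$. Define the polynomials
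$$\theta(z)=\sum_{k=0}^m(z/2)^k,\qquad \nu(z)=z\theta(z)/4.$$
Then $Q_m(F)=\theta(\xi)F$ and $Q_m(F)D=4\nu(\xi)$. Also $\theta(1)\le2$ and $\nu(1)\le1/2$.

For $g\in\mathcal V$, put
$$\Lambda g=\sum_{a\in\Sigma}\big((YA_a-A_aY)g\big)\,a=g(\epsilon)-Yg+\sum_{a\in\Sigma}(YA_ag)\,a.$$
The second equality uses (1) and $(Yg)(\epsilon)=g(\epsilon)$. By the choice of $F$ and (H2),
$$\|Yg\|^2_{Q_m(F)}\le36\|g\|^2,\qquad \|\Lambda g\|^2_{Q_m(F)D}\le\frac{\|g\|^2}{8C^2}.\tag{11}$$
Write $g_y(x)=g(xy)$. Since $A_ag_y=g_{ay}$, the following sums, which are finite at each coefficient, telescope:
$$\sum_y(\Lambda g_y)\,y=g-\sum_y(Yg_y)\,y+\sum_{y\ne\epsilon}(Yg_y)\,y=g-Yg.\tag{12}$$

Now let $P$ be given, and let $V$ be the span of all quotients of elements of $H(P)$. This is a finite-dimensional space of rational series, closed under quotients. By (9), after increasing $t<4$, we have $V\subseteq H(K_t)$. Let $(g_i)$ be a basis of $V$ that is orthonormal in $H(K_t)$, and put $P'=K_t|_V=\sum_i[g_i]$. Then $P\le P'$.

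We have $\Delta_nV\subseteq V^{\otimes n}$, since fixing all but one argument of $\Delta_ng$ gives a quotient of $g$. By Lemma 4 and the definition of $\|\cdot\|$,
$$\Delta_n:(V,\|\cdot\|_{K_t})\to(V,\|\cdot\|)^{\otimes n}\quad\text{has norm at most }C^n.\tag{13}$$
Let $\mu$ denote multiplication of tensor factors, and define on $V$
$$\Phi_n=\mu(\Lambda^{\otimes n}\otimes Y)\Delta_{n+1},\qquad \Psi_n=\mu(\Lambda^{\otimes n}\otimes\mathrm{id})\Delta_{n+1}.$$
Identity (12) says that $\mathrm{id}=Y+\mu(\Lambda\otimes\mathrm{id})\Delta_2$. Applying it to the last tensor factor gives $\Psi_n=\Phi_n+\Psi_{n+1}$. Hence, for every $N$,
$$\mathrm{id}=\Phi_0+\dots+\Phi_{N-1}+\Psi_N.$$

Choose $c_V$ such that $\|g\|_{K_t}^2\le c_V\|g\|^2$ on $V$. By (11), (13), (H1), and (H2),
$$\sum_i[\Phi_ng_i]\le36C^2\big(\nu(\xi)/2\big)^n\theta(\xi)F,\qquad \sum_i[\Psi_Ng_i]\le c_VC^2\big(\nu(\xi)/2\big)^NP'.$$
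The Cauchy–Schwarz inequality gives $[f_0+\dots+f_N]\le\sum_n2^{n+1}[f_n]$ for any series $f_n$. Consequently,
$$P'\le\nu_1(\xi)F+\nu_2(\xi)P',\qquad \nu_1=72C^2\,\theta\sum_{n<N}\nu^n,\quad \nu_2=2c_VC^2\nu^N.\tag{14}$$
Both sides of (14) belong to $\mathcal P$, so the inequality also holds for $\sqsubseteq$. We have $\nu_1(1)\le288C^2$ for all $N$, and we fix $N$ so large that $\nu_2(1)\le1/2$.

Put $c_0=576C^2$ and $Z=c_0\xi^*F$. Since $\xi^*-\xi^k\xi^*=\sum_{j<k}\xi^j$, any polynomial $h$ with non-negative coefficients satisfies
$$h(\xi)\sqsubseteq h(\xi)\xi^*\sqsubseteq h(1)\xi^*.$$
Thus $\nu_1(\xi)F+\nu_2(\xi)Z\sqsubseteq Z$. Together with (14), this gives
$$\big(1-\nu_2(\xi)\big)(Z-P')\in\mathcal E.$$
The constant term of $\nu_2(\xi)$ is at most $1/2$. Multiplying on the left by $\nu_2(\xi)^*$ yields $P\sqsubseteq P'\sqsubseteq Z$. $\square$

### 4.4 A Finite-Rank Approximate Inverse

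From now on, $t_1$, $c_0$, $F$, and $\xi$ are those of Proposition 2.

**Lemma 7.** *For every $\gamma>0$, there are $r\times r$ matrices $B,X$ over $\mathcal A$ and a kernel $P\in\mathcal P$, with $P\le K_t$ for some $t<4$, such that*
$$G_{t_1}=B+XG_{t_1},\qquad u^\top Bv\ge F,\qquad \pm B_{pq}\le cP,\qquad \pm X_{pq}\le\gamma PD.$$

*Proof.* Write $G,L,K$ for $G_{t_1},L_{t_1},K_{t_1}$. Let $H_1=H(K)$ and $H_2=H(KD)$. Rational series are dense in both. For $a\in\Sigma_\epsilon$, the map $\rho_ag=ga$ is a contraction from $H_1$ to $H_2$. If an operator $\widehat Z$ on $H_1$ has kernel $Z$, then $\rho_a\widehat Z\rho_b^\dagger$ has kernel $Z\cdot(a,b)$.

By (6), $G_{pq}$ is the kernel of a self-adjoint operator $\widehat G_{pq}$ on $H_1$ of norm at most $c$. The identity $GL=I$ shows that the unit series lies in $H_2$ and that
$$\sum_{a,b,q'}L^{a,b}_{q'q}\;\rho_a\widehat G_{pq'}\rho_b^\dagger=\delta_{pq}\,\Omega,\qquad\text{where }\Omega=\langle\cdot,1\rangle\,1.\tag{15}$$

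Apply Lemma 1 on $H_1\oplus H_2$ to the operators $(g,h)\mapsto(0,\rho_ag)$. Use block-diagonal projections whose ranges consist of pairs of rational series and contain $H(F)\oplus\mathbb F1$. With $\eta=\gamma/(8c\ell)$, we obtain finite-rank positive contractions $e_1,e_2$, with ranges in $\mathcal R$, such that
$$\|\rho_ae_1-e_2\rho_a\|\le\eta,\qquad e_1=\mathrm{id}\text{ on }H(F),\qquad e_2\Omega e_2=\Omega.$$

Let $B_{pq}\in\mathcal A$ be the kernel of $e_1\widehat G_{pq}e_1$, and put $X=I-BL$. Then $X$ has entries in $\mathcal A$ and $G=B+XG$. The kernel $u^\top Bv$ is that of $e_1^2$, which dominates the projection onto $H(F)$. Hence $u^\top Bv\ge F$.

By (15), $X_{pq}$ is the kernel of
$$\sum_{a,b,q'}L^{a,b}_{q'q}\Big(e_2\rho_a\widehat G_{pq'}\rho_b^\dagger e_2-\rho_ae_1\widehat G_{pq'}e_1\rho_b^\dagger\Big),$$
an operator of norm at most $2c\ell\eta=\gamma/4$. Let $V\subseteq H_2\cap\mathcal R$ be the finite-dimensional span of the sections $X_{pq}(\cdot,y)$. Then
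$$\pm X_{pq}\le\tfrac\gamma4\,(KD)|_V.\tag{16}$$

It remains to construct $P$. By (H2), each $w\in V$ can be written $w=\sum_{a\in\Sigma_\epsilon}g_aa$, where the $g_a\in H_1$ depend linearly on $w$ and $\sum_a\|g_a\|_K^2=\|w\|_{KD}^2$. We replace the $g_a$ by rational series.

Let $g'_\epsilon$ be the projection of $g_\epsilon$ on the span of the sections $K(\cdot,y)$ with $|y|\le j$. Put $d=g_\epsilon-g'_\epsilon$, and $g'_a=g_a+A_ad$ for $a\in\Sigma$. Since $d(\epsilon)=0$, identity (1) gives $w=\sum_{a\in\Sigma_\epsilon}g'_aa$. The series $g'_\epsilon$ is rational, and so is $g'_a=A_a(w-g'_\epsilon)$ for $a\in\Sigma$.

Fix $t\in(t_1,4)$. By (7) and (10), $A_a:H_1\to H(K_t)$ is bounded. Since $d\to0$ in $H_1$ as $j\to\infty$, for large $j$ we have
$$\sum_a\|g'_a\|^2_{K_t}\le4\|w\|^2_{KD}\qquad(w\in V).$$
Let $V'$ be spanned by the range of $e_1$ and all the $g'_a$, for $w\in V$, and put $P=K_t|_{V'}\in\mathcal P$. By (H1) and (H2), $\pm B_{pq}\le cP$ and $(KD)|_V\le4PD$. With (16), this proves the lemma. $\square$

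### 4.5 Construction of the Elementary Expression

*Proof of Theorem 1.* Apply Lemma 7 with $\gamma\le1/(rc_0)$, and write $G=G_{t_1}$. By Proposition 2,
$$\pm B_{pq}\sqsubseteq cc_0\,\xi^*F,\qquad \pm X_{pq}\sqsubseteq\gamma c_0\,\xi^*\xi.\tag{17}$$
Put $U=\xi^*\xi/r$ and $W=cc_0(2\xi)^*F$. Then $\pm X_{pq}\sqsubseteq U$ and $W=cc_0\xi^*F+rUW$. From $G=B+XG$ and (3),
$$\begin{aligned}
W\pm G_{pq}={}&(cc_0\xi^*F\pm B_{pq})\\
&+\tfrac12\sum_{p'}\Big((U\pm X_{pp'})(W+G_{p'q})+(U\mp X_{pp'})(W-G_{p'q})\Big).
\end{aligned}$$
This is a finite linear system for the kernels $W\pm G_{pq}$, with coefficients in $\mathcal E$. The constant terms in each row sum to $rU(\epsilon,\epsilon)\le1/23$. Lemma 2 gives $\pm G_{pq}\sqsubseteq W$.

Using (3), (17), and the identity $\xi^*\xi(2\xi)^*=(2\xi)^*-\xi^*$, we deduce that
$$\pm u^\top XGv\sqsubseteq\gamma'(2\xi)^*F,\qquad \gamma'=\gamma\,rcc_0^2\|u\|_1\|v\|_1.$$
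Since $F\sqsubseteq u^\top Bv$, it follows that, for every sufficiently small $\gamma'>0$,
$$K_{t_1}=\psi(\xi)F+R\quad\text{with }R\in\mathcal E,\qquad \psi(z)=1-\frac{\gamma'}{1-2z}.\tag{18}$$

The remaining restarts absorb the negative part of $\psi$. Let $\sigma=8-t_1\in(4,8]$, and define the scalar rational functions
$$\chi(z)=\frac{\psi(z)}{1-\sigma z\psi(z)}=\frac{1-\gamma'-2z}{1-(2+\sigma-\sigma\gamma')z+2\sigma z^2},$$
$$\omega(z)=\frac1{1-\sigma z\psi(z)}=1+\sigma z\chi(z).$$
At $\gamma'=0$, the quadratic denominator equals $(1-\sigma z)(1-2z)$. For small $\gamma'>0$, it therefore equals $(1-\lambda_1z)(1-\lambda_2z)$, with $\lambda_1,\lambda_2\in(0,24)$ and $(1-\gamma')\lambda_1>2$. Fix such a $\gamma'$. Since $\xi(\epsilon,\epsilon)\le1/24$,
$$\chi(\xi)=\Big((1-\gamma')+\big((1-\gamma')\lambda_1-2\big)\,\xi\,(\lambda_1\xi)^*\Big)(\lambda_2\xi)^*$$
is elementary, and so is $\omega(\xi)$.

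Substituting (18) in $K_8=K_{t_1}+\sigma K_{t_1}DK_8$ gives
$$K_8=\chi(\xi)F+\omega(\xi)R+\sigma\,\omega(\xi)RD\,K_8.$$
The kernel $1-\sigma\omega(\xi)RD=\omega(\xi)(1-\sigma K_{t_1}D)$ has a positive constant term. So Lemma 2 applies to this equation, and $K_8\in\mathcal E$. $\square$

## 5 Relationship with the Factorization Conjecture

We now show that Theorem 1 covers all stable transducers, and that almost all PDS Hermitian transducers are stable.

### 5.1 Stable and Generic Transducers

**Theorem 2.** *Fix $\mathbb F\in\{\mathbb R,\mathbb C\}$, the alphabet $\Sigma$, and $r\ge1$.*

1. Characterization: *A transducer in $\mathcal W_r$ is stable iff it equals $S_t$ for a dominant $S\in\mathcal W_r$ and some $t>0$ with $t[\![S]\!](\epsilon,\epsilon)<1$.*
2. Factorization: *The kernel of every stable transducer is elementary. If it is real-valued, it equals $[\![T\circ T^{-1}]\!]$ for a real transducer $T$.*
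3. Genericity: *The stable transducers form a non-empty open set. The other elements of $\mathcal C_r$ form a nowhere dense set of Lebesgue measure zero.*

*Proof.* We begin with a criterion for dominance. Fix $M$, and let
$$\mathcal Z_M=\{(u,v)\in\mathbb R^{2r}:u^\top Gv\ge0\}.$$
We claim that $(u,M,v)$ is dominant whenever $(u,v)\in\mathcal Z_M$ is a Lebesgue density point of $\mathcal Z_M$.

The real matrices $N$ with $\sum_{p,q}N_{pq}G_{pq}\ge0$ form a closed convex cone containing $uv^\top$. If $uv^\top$ is interior to it, then $u^\top Gv\pm\eta G_{pq}\ge0$ for some $\eta>0$ and all $p,q$, which is dominance. Otherwise, a supporting hyperplane gives a non-zero bilinear form that is non-negative on $\mathcal Z_M$ and vanishes at $(u,v)$. Its lowest-order Taylor term at $(u,v)$ is a non-zero linear form or a non-zero bilinear form. In either case this term is negative on a non-empty open cone. A fixed proportion of every small ball around $(u,v)$ then lies outside $\mathcal Z_M$. This proves the claim.

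*Statement 1.* Let $S'$ be stable. For small $t>0$, the transducer $S=S'_{-t}$ is also stable, and so it is dominant by the claim. Moreover $S'=S_t$ and $t[\![S]\!](\epsilon,\epsilon)<1$.

Conversely, let $S=(u,M,v)$ have kernel $K$ with $\pm G_{pq}\le cK$, and let $t>0$ satisfy $tK(\epsilon,\epsilon)<1$. A Hermitian transducer close to $S_t$ has the form $(u',M+tvDu^\top+N,v')$, where $\pm N_{pq}\le\eta D$ for a small $\eta$. Its kernel is
$$\sum_{n\ge0}u'^\top\Gamma^nGv',\qquad \Gamma=G(tvDu^\top+N).\tag{19}$$
The sum converges pointwise, because the spectral radius of $\Gamma(\epsilon,\epsilon)$ is close to $tK(\epsilon,\epsilon)<1$.

Put $\lambda=4c\|v\|_1$. Let $\mathcal K$ be the cone of vectors $y$ of Hermitian kernels such that $\pm y_p\le\lambda\,u^\top y$ for all $p$. For $y\in\mathcal K$, the kernel $h=u^\top y$ is PDS. By (3), $\pm(GNy)_p\le t\eta'KDh$, where $\eta'=r^2c\lambda\eta/t$. Hence
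$$\pm(\Gamma y)_p\le t(c\|v\|_1+\eta')\,KDh,\qquad u^\top\Gamma y\ge t(1-\|u\|_1\eta')\,KDh.$$
For small $\eta$, this gives $\Gamma\mathcal K\subseteq\mathcal K$. Similarly, $\pm(G(v'-v))_p\le c\|v'-v\|_1K$ shows that $Gv'\in\mathcal K$ when $v'$ is close to $v$. Finally, for $y\in\mathcal K$ and $u'$ close to $u$,
$$u'^\top y\ge(1-\lambda\|u'-u\|_1)\,u^\top y\ge0.$$
Every term of (19) is thus PDS, and $S_t$ is stable.

*Statement 2.* This follows from Statement 1, Theorem 1, and Proposition 1.

*Statement 3.* The transducer with $M=0$ and $u=v=(1,\dots,1)^\top$ is dominant, so stable transducers exist.

The dominant transducers form a countable union of closed subsets of $\mathcal W_r$, hence a measurable set. By the claim, Lebesgue's density theorem, and Fubini's theorem, almost every element of $\mathcal C_r$ is dominant.

Now fix $u,v\ne0$, and consider a line of matrices $M$ with direction $vDu^\top$. By Statement 1, each dominant point of this line is the left endpoint of an open interval of stable points. The intervals attached to distinct non-stable points are disjoint. So the line contains at most countably many dominant points that are not stable, and by Fubini's theorem all such points form a null set.

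The non-stable part of $\mathcal C_r$ is therefore null. It is also closed in $\mathcal W_r$, so it is nowhere dense. $\square$

In the example used for Statement 3, $S_t$ is stable and has non-negative weights for $0<t<1/r$. Over $\mathbb R$, the stable set thus contains an open set of transducers over the probability semiring in which every possible transition has positive weight. These have insertion and deletion loops at every state.

### 5.2 Approximation by Stable Transducers

By Lemma 3, every real PDS kernel computed by a transducer has a Hermitian representation over $\mathbb C$. The next result shows that one extra state brings any such representation into the closure of the stable set.

**Proposition 3.** *Every $S\in\mathcal C_r$, after the addition of one inaccessible state, is a limit of stable transducers in $\mathcal W_{r+1}$.*

*Proof.* Induction on $|x|+|y|$ in the identity $LG=I$ gives $|G_{pq}(x,y)|\le c'\lambda^{|x|+|y|}$ for some $c',\lambda>0$. Add a state with final weight $1$, initial weight $\gamma\ge0$, and loops $a:a$ of weight $\rho>\lambda^2|\Sigma|$ for $a\in\Sigma$. The kernel from this state to itself is $J(x,y)=\rho^{|x|}1_{x=y}$.

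Since $\sum_{x,y}|G_{pq}(x,y)|^2\rho^{-|x|-|y|}$ is finite, we have $\pm G_{pq}\le c''J$ for some $c''$. The new kernel is $[\![S]\!]+\gamma J\ge\gamma J$, so the new transducer is dominant for $\gamma>0$. Add restarts of small weight $t>0$, apply Theorem 2, and let $t$ and $\gamma$ tend to zero. $\square$

### 5.3 Testing Positive Definiteness

An elementary expression is a finite certificate of positive definiteness, and one can search for it.

**Corollary 1.** *Let $\mathbb F=\mathbb R$. There is an algorithm that takes $S\in\mathcal W_r$ with rational weights and halts whenever $S$ is not on the boundary of $\mathcal C_r$. It returns either a finite Gram matrix of $[\![S]\!]$ that is not positive semidefinite, or a transducer $T$ with real algebraic weights such that $[\![S]\!]=[\![T\circ T^{-1}]\!]$.*

*Proof.* Run two searches in parallel. The first examines all finite Gram matrices. It succeeds if $S\notin\mathcal C_r$.

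The second enumerates the elementary expressions whose automata have real algebraic weights, and tests each for equality with $[\![S]\!]$. This test is effective, because it is decidable whether two multitape automata have the same number of accepting paths on every input [10], [14, Theorem 2]. To reduce to that problem, remove the $\epsilon:\epsilon$ transitions, represent the number field by rational matrices, clear denominators, and separate positive from negative paths.

If $S$ is stable, Theorem 2 provides an expression with real weights. Treat these weights, and the numbers $(1-X(\epsilon,\epsilon))^{-1}$ for its starred subexpressions $X$, as unknowns. The requirements on the expression are then polynomial equations over $\mathbb Q$ and finitely many strict inequalities. By Hilbert's basis theorem, finitely many of the equations suffice. By Tarski's transfer principle, there is a real algebraic solution. The second search therefore succeeds, and Proposition 1 produces $T$. $\square$

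Some exceptional set is unavoidable in the statement that PDS kernels are elementary. For a rational series $f$, the kernel $f(x)1_{x=y}$ is computed by a transducer equal to its inverse, and it is PDS iff $f\ge0$. If all these PDS kernels were elementary, the two searches would decide whether an automaton with rational weights is non-negative on all strings. That problem is undecidable [12]. Reasoning of this kind was used for purifications in [8].

## 6 Conclusion

The rational operations, which Cortes, Haffner, and Mohri showed to preserve positive definiteness, generate the kernel of every stable transducer from rank-one kernels. The factorization $T\circ T^{-1}$ that they conjectured therefore exists, exactly, for almost every real PDS transducer equal to its inverse, with no restriction on cycles or delay. The corresponding statement holds for complex Hermitian transducers. For real transducers with no such symmetry, dominance and an arbitrarily small restart weight are sufficient.

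Our proof does not bound the size of $T$. It would be useful to have such a bound in terms of the number of states and the distance to the boundary of the PDS set.
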